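# Extension of the FIND algorithm to nonlocal scattering and distant entries on a square mesh

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an $N\times N$ mesh with $n=N^2$ nodes, FIND obtains the diagonal and nearest-neighbor entries of $G^<=A^{-1}\Sigma A^{-\dagger}$ in $O(N^3)$ operations, provided that $\Sigma$ is as local as $A$. We ask what it costs to give up the locality of $\Sigma$, of the requested entries, or of both. We keep $A$ a five-point matrix with nonsingular pivot blocks and count exact arithmetic operations. If one of the two patterns consists of $m\ge n$ arbitrary positions and the other stays on the stencil, $O(n\sqrt m\log n)$ operations suffice. If both consist of $O(n)$ arbitrary positions, $O(N^{13/4}\log N)$ suffice. For random patterns, both bounds are optimal up to logarithmic factors among cancellation-free algorithms, a class that contains FIND without pivoting. Fast matrix multiplication beats both: the first cost becomes $O(N^{2.92})$ when $m=n$, and the second becomes $O(N^3)$.

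## Main Notations

| Symbol | Meaning |
|---|---|
| $N$, $n$ | side of the mesh, a power of two, and number of nodes |
| $G$, $G^<$ | retarded and less-than Green's functions |
| $\mathsf P$, $\mathsf Q$ | patterns, i.e., sets of matrix positions |
| $\mathsf C_g,\mathsf B_g,\mathsf I_g,\mathsf S_g$ | cluster $g$ and its boundary, inner and private inner nodes |
| $G_a$ | $G$ restricted to the boundaries of the clusters of side $a$ |
| $D_a,X_a,Y_a$ | factors produced by the elimination at side $a$ |
| $\Phi_a,\Psi_a$ | products of the factors $X$ and $Y$ up to side $a$ |
| $E_a$, $K_a$ | contribution to $G$ of side $a$, and of all sides up to $a$ |
| $\tau$ | exponent of the matrix multiplication routine |

## 1 Introduction

A quantum transport simulation needs, at every energy, selected entries of
$$G=A^{-1},\qquad G^<=G\,\Sigma\,G^\dagger ,$$
where $A$ comes from the discretized device and $\Sigma$ is the scattering self-energy. The second matrix is also the covariance of the solution of $Ax=f$ when $f$ has covariance $\Sigma$.

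Li and Darve [1] extended FIND [2] to compute the *stencil entries* of $G^<$, meaning the diagonal and nearest-neighbor entries, in $O(N^3)$ operations. Their proof needs $\Sigma$ to have the pattern of $A$. They note that more distant entries can be reached, but give no cost for this. If the separators are simply enlarged, interactions of range $r$ multiply the cost by $r^3$. For a random pattern with $n$ positions, the separators contain a constant fraction of the mesh. This paper asks how much of that loss is necessary.

We assume that $A$ has the five-point pattern, apart from arbitrary couplings among the nodes on the perimeter of the mesh, which allow for contacts. We also assume that the pivot blocks of the dissection are nonsingular (Section 2.1). Costs are numbers of exact arithmetic operations. Under these assumptions, the contributions are:

- For any $\Sigma$ with $m\ge n$ nonzeros, the stencil entries of $G^<$ cost $O(n\sqrt m\log n)$. So do any $m$ entries of $G$, or of $G^<$ when $\Sigma$ lies on the stencil (Sections 3.1 and 3.2).
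- The stencil entries of $G^<$ cost $O(N^3+nr^2)$ when $\Sigma$ has range $r$, and $O(N^3\log N)$ when it is a dense convolution (Sections 3.2 and 3.3).
- For any $\Sigma$ with $O(n)$ nonzeros, any $O(n)$ entries of $G^<$ cost $O(N^{13/4}\log N)$ (Section 3.4).
- With matrix multiplication of exponent $\tau<5/2$, the first cost drops to $O(m(n^2/m)^{(\tau-1)/3})$ and the third to $O(N^3)$ (Section 4).
- For random patterns, cancellation-free algorithms need $n\sqrt m$ operations for the first problem and $N^{13/4}$ for the third, up to logarithmic factors (Section 5).

The lower bounds are proved in the appendix.

We now relate these results to other techniques. The exact fast methods for $G^<$ that we know of [1, 3, 4, 5] use a $\Sigma$ that fits the block structure chosen for $A$. Selected inversion [6, 7] gives $G$ on the filled pattern. Arbitrary entries of $G$ can be obtained by pruned triangular solves [8], or as inner products of explicitly inverted triangular factors (see [9] for a recent method of this kind). The latter costs $O(N^3\log N+mN)$. Our classical bound for entries of $G$ is therefore known when $m=n$. When $m=n^{3/2}$, it replaces $n^2$ by $n^{7/4}\log n$.

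The balance that gives $n\sqrt m$ is the algebraic counterpart of Djidjev's trade-off for distances in planar graphs [10]. As $\tau\to2$, our faster bound tends to $(nm)^{2/3}$, which Cabello obtained for distances by other means [11].

The classical $\Omega(N^3)$ bound [12] concerns the choice of an elimination order. Our lower bounds cover a wider class of algorithms and depend on the pattern. They use the parse-tree method of Jerrum and Snir [13] (see also [14]), combined with a random choice of lattice paths.

## 2 Previous work

This section puts standard facts about nested dissection [1, 7] in the form that we need.

### 2.1 Brief description of the elimination

The clusters are the dyadic squares of side $a=1,2,4,\dots,N$. Sums over sides always run over powers of two.

For a cluster $\mathsf C_g$ other than the whole mesh, $\mathsf B_g$ is the set of nodes on its perimeter. For the whole mesh, $\mathsf B_g=\emptyset$. Put $\mathsf I_g=\mathsf C_g\setminus\mathsf B_g$, and let $\mathsf S_g$ consist of the boundary nodes of the four children that are not in $\mathsf B_g$.

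**Standing assumption.** $A(\mathsf I_g,\mathsf I_g)$ is nonsingular for every cluster, including the whole mesh.

This holds, for example, if $A$ is positive definite or has a definite imaginary part.

Let $A_a$ be the Schur complement of $A$ on the union of the boundaries of the clusters of side $a$. Its order is at most $4n/a$, and $G_a=A_a^{-1}$ is the corresponding submatrix of $G$. Thus $G_1=G$, and $G_N$ is empty. The upward pass of FIND goes from $A_{a/2}$ to $A_a$ by eliminating $\mathsf S_g$ in each cluster of side $a$. These nodes are coupled only to $\mathsf S_g\cup\mathsf B_g$, and their pivot block is nonsingular by the standing assumption.

### 2.2 Formal description of the inverse

The block inverse formula gives
$$G_{a/2}=D_a+X_aG_aY_a. \tag{1}$$
The three factors have one block of dimensions $O(a)$ for each cluster of side $a$, and vanish elsewhere. With $F=A_{a/2}$, $\mathsf S=\mathsf S_g$ and $\mathsf B=\mathsf B_g$, these blocks are
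$$D=\begin{pmatrix}F_{\mathsf{SS}}^{-1}&0\\0&0\end{pmatrix},\qquad X=\begin{pmatrix}-F_{\mathsf{SS}}^{-1}F_{\mathsf{SB}}\\ I\end{pmatrix},\qquad Y=\begin{pmatrix}-F_{\mathsf{BS}}F_{\mathsf{SS}}^{-1}&I\end{pmatrix}.$$

Set $\Phi_a=X_2X_4\cdots X_a$ and $\Psi_a=Y_a\cdots Y_4Y_2$, with $\Phi_1=\Psi_1=I$. Define
$$U_a=\Phi_{a/2}D_a,\qquad V_a=\Psi_{a/2},\qquad E_a=U_aV_a,\qquad K_a=\sum_{2\le c\le a}E_c .$$
All these matrices are block diagonal over the clusters of side $a$. Iterating (1) gives
$$G=K_a+\Phi_aG_a\Psi_a,\qquad K_1=0,\qquad K_N=G. \tag{2}$$
For $c<b$ we also have
$$K_b=K_c+\Phi_cH\Psi_c,\qquad H=D_{2c}+X_{2c}\bigl(D_{4c}+\cdots\bigr)Y_{2c}, \tag{3}$$
where the nesting ends with $D_b$.

A diagonal block of $K_b$ results from running (1) inside one cluster, with $G_b$ replaced by zero. An algorithm that accesses $G$ only through (1) therefore also applies to this block, with $b$ in place of $N$.

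### 2.3 Cost analysis

Suppose that matrices of order $k$ are multiplied in $O(k^\tau)$ operations, where $2<\tau\le3$. They can then be inverted at the same cost [15], so all factors in (1) cost $\sum_a(n/a^2)O(a^\tau)=O(N^\tau)$. By cutting into square blocks, a product with dimensions $x,y,z$ costs
$$O\bigl(xyz\,\min(x,y,z)^{\tau-3}\bigr). \tag{4}$$
Write $\Lambda=\log N$ if $\tau=3$, and $\Lambda=1$ otherwise.

**Property 1.**

1. The part of $D_c$, $X_c$ or $Y_c$ inside a cluster of $\nu\ge c^2$ nodes can be applied to $k\ge c$ vectors, from either side, in $O(\nu k c^{\tau-3})$ operations.
2. The blocks of $\Phi_a,\Psi_a,U_a,V_a$ can all be formed in $O(na\Lambda)$ operations. One block of $K_a$ can be applied to $O(a)$ vectors in $O(a^3\Lambda)$ operations.
3. The whole of $G_a$ can be formed in $O(n^2a^{\tau-4})$ operations.

*Proof.* For the first statement, apply (4) to $\nu/c^2$ blocks. The second follows by taking $\nu=a^2$ and $k=O(a)$, summing over $c\le a$, and using (3) for $K_a$. For the third, (1) costs $O(c^\tau)$ for each of the $n^2/c^4$ pairs of clusters of side $c$. Sum over $c>a$. ∎

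## 3 Extension to nonlocal patterns

This section uses classical multiplication, $\tau=3$.

### 3.1 Computing distant entries of $G$

**Theorem 1.** The entries of $G$ on a pattern $\mathsf P$ can be computed in

(a) $O(N^3+nr^2)$ operations if $\mathsf P$ only joins nodes at distance at most $r$;

(b) $O(n\sqrt m\log n)$ operations if $|\mathsf P|\le m$, where $n\le m\le n^2$.

*Proof.* (a) Call two clusters of equal side near if their distance is at most $r$. Parents of near clusters are near, so (1) can be restricted to near pairs. At side $a$ there are $O((n/a^2)(1+r/a)^2)$ such pairs, each costing $O(a^3)$. The sum over $a$ is $O(nN+nr^2)$.

(b) Choose a side $a$ within a factor two of $n/\sqrt m$. Form $G_a$, then $Z=G_a\Psi_a$, applying the factors of $\Psi_a$ one at a time to the $O(n/a)$ rows. Also form $\Phi_a$, and $U_c,V_c$ for $c\le a$. Since $a\le n/a$, Property 1 bounds this work by $O((n^2/a)\log N)$. By (2),
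$$G_{st}=(\Phi_aZ)_{st}+\sum_{c\le a}(U_cV_c)_{st}.$$
These inner products have total length $O(a)$, so all requested entries cost a further $O(ma)$. ∎

### 3.2 Computing $G^<$ with one nonlocal pattern

We use the theorem of Baur and Strassen [16] in the following form. If a division-free program of length $\ell$ computes a polynomial, reverse differentiation computes all its first partial derivatives in $O(\ell)$ operations. It introduces no subtraction if the program has none.

**Theorem 2.** The bounds of Theorem 1 also hold for computing

(i) the entries of $G^<$ on $\mathsf P$, when $\Sigma$ lies on the stencil;

(ii) the stencil entries of $G^<$, when $\Sigma$ is supported on $\mathsf P$.

*Proof.* (i) We use the familiar triangular Keldysh form
$$\begin{pmatrix}A&-\Sigma\\0&A^\dagger\end{pmatrix}^{-1}=\begin{pmatrix}G&G^<\\0&G^\dagger\end{pmatrix}.$$
The matrix being inverted is a mesh matrix with two unknowns per node. By triangularity it satisfies the standing assumption. Doubling the block sizes changes only the constants in Theorem 1.

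(ii) Let $\Xi$ be a stencil matrix of indeterminates. Apply (i), with $A^\dagger$ in place of $A$, to the transposed pattern. With $O(|\mathsf P|)$ more operations we obtain
$$\sum_{(s,t)\in\mathsf P}\Sigma_{st}\,(G^\dagger\Xi G)_{ts}=\operatorname{tr}(\Xi\,G\Sigma G^\dagger)=\sum_{i,j}\Xi_{ji}G^<_{ij}.$$
Each pivot block in this computation is block triangular, with diagonal blocks independent of $\Xi$. If it is inverted by the block formula, no divisor depends on $\Xi$. The program is thus division-free in $\Xi$, and its partial derivatives are the required entries. ∎

### 3.3 Dense self-energies

Since $K_a=K_{a/2}+U_aV_a$, we have
$$K_a\Sigma K_a^\dagger=K_{a/2}\Sigma K_{a/2}^\dagger+U_a\bigl[V_a\Sigma K_a^\dagger\bigr]+\bigl[K_{a/2}\Sigma V_a^\dagger\bigr]U_a^\dagger . \tag{5}$$
For clusters $g,h$ of side $a$, the $(g,h)$ block of this identity involves only $\Sigma(\mathsf C_g,\mathsf C_h)$. Each bracket needs $O(a)$ products of that block with a vector, and $O(a^3\log N)$ further operations by Property 1. After this, an entry of the last two terms costs $O(a)$.

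**Theorem 3.** Suppose that for equal or adjacent clusters $g,h$ of any side $a$, the block $\Sigma(\mathsf C_g,\mathsf C_h)$ can be applied to a vector from either side in $\mu a^2$ operations. Then the stencil entries of $G^<$ cost $O(N^3(\mu+\log N))$. In particular, they cost $O(N^3\log N)$ when $\Sigma_{st}=w_s\,\kappa(s-t)\,w'_t$ for given arrays $w,w',\kappa$.

*Proof.* Sum (5) over $a$. At side $a$ the stencil meets $O(n/a^2)$ blocks, each costing $O(a^3(\mu+\log N))$. For a convolution, the fast Fourier transform gives $\mu=O(\log N)$. ∎

### 3.4 Computing $G^<$ with two nonlocal patterns

Let $\Sigma$ be supported on $\mathsf P$, and let $\mathsf Q$ be the set of requested positions. The *count* of a pair of clusters is
$$k=|\mathsf P\cap(\mathsf C_g\times\mathsf C_h)|+|\mathsf Q\cap(\mathsf C_g\times\mathsf C_h)|.$$

**Theorem 4.** If $|\mathsf P|+|\mathsf Q|=O(n)$, the entries of $G^<$ on $\mathsf Q$ cost $O(N^{13/4}\log N)$.

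*Proof.* We recursively compute the requested entries in a block of $K_a\Sigma K_a^\dagger$, starting with $a=N$. Call a pair of clusters of side $a$ *light* if $a\le N^{3/4}$ and $k\le N$, and *heavy* otherwise. Pairs of side 1 are light.

At a heavy pair, evaluate the last two terms of (5) in $O(a^3\log N+ak)$ operations, and recurse on the sixteen pairs of children. There are at most $n^2/a^4$ heavy pairs of side $a$, and only $O(N)$ when $a\le N^{3/4}$. The counts at each side add up to $O(n)$. The heavy pairs therefore cost
$$O\Bigl(\sum_{a>N^{3/4}}\frac{n^2}{a}\log N+\sum_{a\le N^{3/4}}Na^3\log N+nN\Bigr)=O(N^{13/4}\log N).$$

At a light pair, evaluate the sums $\sum_{s,t}K_a(i,s)\,\Sigma_{st}\,\overline{K_a(j,t)}$ term by term. There are at most $k^2\le Nk$ terms, hence $O(N^3)$ terms over all light pairs of side $a$.

The entries of $K_a$ that these terms need are computed together beforehand. If $m_g$ of them lie in cluster $g$, then $\sum_g m_g=O(N^3)$. Theorem 1(b) applies inside each cluster, by the remark after (3). By the Cauchy–Schwarz inequality over the $n/a^2$ clusters, the cost is
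$$\sum_g O\bigl(a^2\sqrt{a^2+m_g}\,\log N\bigr)=O(aN^{5/2}\log N).$$
Summing over $a\le N^{3/4}$ completes the proof. ∎

## 4 Optimization with fast matrix multiplication

Let now $2<\tau<5/2$. The value $\tau=2.376$ is available from [17].

### 4.1 One nonlocal pattern

**Theorem 5.** If $|\mathsf P|\le m$ and $n\le m\le n^2$, the tasks of Theorems 1 and 2 cost $O\bigl(m\,(n^2/m)^{(\tau-1)/3}\bigr)$.

*Proof.* Choose $a$ within a factor two of $(n^2/m)^{1/3}$. Form $G_a,\Phi_a,\Psi_a$, and $U_c,V_c$ for $c\le a$, in $O(n^2a^{\tau-4}+na)$ operations.

In each pair of clusters $(g,h)$ of side $a$, divide the requested entries into batches of $a$, with at most one incomplete batch. There are at most $m/a+n^2/a^4=O(m/a)$ batches. For each batch, stack the relevant rows of $\Phi_a$ and multiply by $G_a(\mathsf B_g,\mathsf B_h)$, at cost $O(a^\tau)$. By (2), each entry then needs $O(a)$ more operations. The total is $O(ma^{\tau-1})$. The proof of Theorem 2 applies unchanged. ∎

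For $m=n$ the cost is $O(N^{2(\tau+2)/3})$, which is $O(N^{2.92})$ with [17]. The exponent $9/4$ announced in [18] would give $O(N^{17/6+\varepsilon})$.

### 4.2 Two nonlocal patterns

**Theorem 6.** If $|\mathsf P|+|\mathsf Q|=O(n)$ and $\tau<5/2$, the entries of $G^<$ on $\mathsf Q$ cost $O(N^3)$.

*Proof.* Put $\gamma=\tau-2<1/2$. All the matrices $\Phi_c,\Psi_c,U_c,V_c$ can be formed in $O(N^3)$ operations. By (5) and conjugate transposition, it suffices to evaluate terms of the form $E_a\Sigma K_b^\dagger$ on $O(n)$ positions, for every $a$ and $b\in\{a/2,a\}$.

Consider a pair of clusters of sides $a\ge c$ with count $k\ge1$. We need two operations on it:

- Forming its block of $V_a\Sigma V_c^\dagger$. This is a sum of at most $k$ outer products.
- Given its block of a matrix $Z$, extracting the requested entries of $U_aZU_c^\dagger$. We multiply at most $k$ stacked rows of $U_a$ by that block, and take inner products.

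In both cases the dominant work is a product with dimensions $O(a),O(c),k$. By (4), it costs
$$O(ack^\gamma)\quad\text{if }k\le c,\qquad O(akc^\gamma)\quad\text{if }k\ge c. \tag{6}$$
The same holds with $\Psi_c,\Phi_c$ in place of $V_c,U_c$.

Let $c_0=\min(b,n/a^2)$. By (3), $K_b=\sum_{c\le c_0}E_c+\Phi_{c_0}H\Psi_{c_0}$, where the last term is absent if $c_0=b$.

*The last term.* Here $c_0=n/a^2$, so there are $n^2/(ac_0)^2=n/c_0$ pairs of clusters of sides $a,c_0$. By (6), forming $Z=V_a\Sigma\Psi_{c_0}^\dagger$ costs $O(a(k+c_0)c_0^\gamma)$ per pair, and $O(nac_0^\gamma)$ in all. The matrix $Z$ has $O(n/a)$ rows. By Property 1, multiplying it by $H^\dagger$ costs
$$\sum_{c>c_0}O\bigl((n^2/a)c^{\gamma-1}\bigr)=O(nac_0^\gamma).$$
Extracting the entries of $U_aZH^\dagger\Phi_{c_0}^\dagger$ has the same bound. Finally,
$$nac_0^\gamma\le N^3(a/N)^{1-2\gamma}, \tag{7}$$
and the right side sums over $a$ to $O(N^3)$.

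*The terms $E_a\Sigma E_c^\dagger=U_a(V_a\Sigma V_c^\dagger)U_c^\dagger$ with $c\le c_0$.* The pairs with $k\ge c$ cost $O(nac^\gamma)$ together. The sum over $c\le c_0$ is covered by (7).

A pair with $1\le k<c$ can be treated either by (6), or term by term in $O(ak^2)$ operations. With $\eta=(1/2-\gamma)/(2-\gamma)>0$, the cheaper choice costs a constant times
$$a\min(k^2,ck^\gamma)\le a\,k^{2\eta}(ck^\gamma)^{1-\eta}=ac^{1-\eta}\sqrt k .$$
There are $n^2/(ac)^2$ pairs and their counts add up to $O(n)$. Hence $\sum\sqrt k=O(\min(n,N^3/(ac)))$, and these pairs cost
$$O\bigl(N^3c^{-\eta}\min(ac/N,1)\bigr).$$
The sum over $a\le N$ is $O(N^3c^{-\eta}(1+\log c))$. The sum of this over $c$ is $O(N^3)$. ∎

## 5 Lower bounds

Write $A=I-W$, so that $G=I+W+W^2+\cdots$. Real data suffice for a lower bound.

A *cancellation-free program* is a straight-line program whose inputs are the entries of $W$ and $\Sigma$ and nonnegative constants. Its operations, or *gates*, are
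$$x+y,\qquad xy,\qquad (1-x)^{-1},$$
the last being allowed when $x$ has constant term less than 1. Its outputs must be correct as formal power series. The program may depend on the patterns in any way.

In terms of $W$, an elimination step reads
$$W_{\mathsf{BB}}\leftarrow W_{\mathsf{BB}}+W_{\mathsf{BS}}(I-W_{\mathsf{SS}})^{-1}W_{\mathsf{SB}},$$
and the minus signs in $X_a$ and $Y_a$ disappear. With classical multiplication and no pivoting, FIND, selected inversion and sparse triangular solves are therefore cancellation-free. So are the algorithms of Theorems 1, 2 and 4.

A *random pattern of size $m$* contains each position independently with probability $m/n^2$.

**Theorem 7.** There is a constant $C$ such that the following hold with probability tending to 1 as $N\to\infty$.

(a) Let $\mathsf P$ be a random pattern of size $m$, where $n\le m\le n^2$. A cancellation-free program needs at least $n\sqrt m/\log^Cn$ gates for each of these tasks:

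- the entries of $G$ on $\mathsf P$;
- the entries of $G^<$ on $\mathsf P$, for diagonal $\Sigma$;
- the diagonal of $G^<$, for $\Sigma$ supported on $\mathsf P$.

(b) Let $\mathsf P,\mathsf Q$ be independent random patterns of size $n$. A cancellation-free program for the entries of $G^<$ on $\mathsf Q$, with $\Sigma$ supported on $\mathsf P$, needs at least $N^{13/4}/\log^Cn$ gates.

The exponent $13/4$ has the following informal explanation. About $a^4$ combinations of a nonzero and a requested entry are connected by two paths of length about $a$. Treating them collectively costs about $n^2/a$. Treating them separately costs about $N/a$ each. The two costs meet at $a=N^{3/4}$, and the appendix shows that no cancellation-free mixture does substantially better.

## 6 Conclusion and discussion

The locality of $\Sigma$ is not essential to the classical cost of FIND. Either $\Sigma$ or the requested entries may occupy $O(n)$ arbitrary positions, at the price of one logarithm. When both do, the worst-case cancellation-free cost rises by a factor $N^{1/4}$, up to logarithms. Fast matrix multiplication removes this factor.

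The matrix $A$ must remain local, so a nonlocal retarded self-energy in the interior of the device is not covered. The algorithms can use more storage than FIND. We have neither implemented them nor analyzed their rounding errors, and Section 4 relies on multiplication routines that are not practical. We do not know whether Theorems 5 and 6 are optimal when cancellation is allowed.

## Appendix A. Programs that compute path sums

We set the diagonal of $W$ to zero and orient the mesh edges without creating a directed cycle. Orienting an edge from $u$ to $v$ means setting $W_{vu}=0$. Then $G_{st}$ is a *path sum*: the sum, over directed paths from $s$ to $t$, of the product of their edge variables.

**Property 2.** Suppose that, after some inputs are set to zero, the outputs of a cancellation-free program are polynomials. Then a program with no more gates computes them using only additions and multiplications.

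*Proof.* Delete the gates that are identically zero, and then those from which no output is reached. All coefficients are nonnegative. Hence, for each remaining gate, some output dominates coefficientwise a positive multiple of that gate times a monomial. Every remaining gate is therefore a polynomial. But $(1-x)^{-1}$ is a polynomial only if $x$ is constant, since $x$ has nonnegative coefficients. Such gates can be replaced by constants. ∎

Consider such a program whose outputs are path sums in an acyclic graph. For each monomial of each output, fix a *parse tree* that produces it. This is obtained by unfolding the program from the output, keeping one argument of each addition and both arguments of each multiplication. A gate in the tree contributes a subset of the edges of the path. We call the maximal subpaths in this subset its *segments*.

**Property 3.** The pairs of endpoints of the segments depend only on the gate.

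*Proof.* Replace the contribution of the gate by any other of its monomials. Nothing cancels, so the result is a monomial of the same output, and hence a path with the same ends. All monomials of the gate therefore have the same outdegree minus indegree at every node. This difference is $1$ at the start of a segment, $-1$ at its end, and $0$ elsewhere. A topological order of the graph determines how these nodes are paired. ∎

## Appendix B. Random paths and patterns

Nodes have coordinates in $\{0,\dots,N-1\}^2$, and the *layer* of a node is the sum of its coordinates. Fix integers $a$ and $1\le T\le a/4$. A pair $(s,t)$ is *admissible* if $t-s\in[a,2a]^2$. An up-right path from $s$ to $t$ then has length $\lambda\in[2a,4a]$.

The *position* of a node $y$ is its layer minus that of $s$. For a node at position $k\in[0,\lambda]$, put
$$e(y)=k+1,\qquad f(y)=\lambda-k+1,\qquad d(y)=\min(e(y),f(y)).$$
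If the path visits $y$, then $s$ lies in a square of side $e(y)$ with corner $y$, and $t$ lies in one of side $f(y)$.

Let $\beta_L(k)=\max(0,k(1-k/L))$, and let $\xi_1,\xi_2,\xi_3$ be independent and uniform on $[0,1/9]$. The random path $\pi$ has, at position $k$, the first coordinate
$$s_1+\Bigl\lfloor\frac{t_1-s_1}{\lambda}\,k+\Bigl(\xi_1+\xi_2\frac k\lambda\Bigr)\beta_\lambda(k)+\xi_3\,\beta_{4T}(k)\Bigr\rfloor .$$
The linear term has slope in $[1/3,2/3]$. The rest vanishes at both ends and has Lipschitz constant at most $1/3$. So $\pi$ is an up-right path from $s$ to $t$.

Independently, choose thresholds $\theta_1$ and $\theta_2$ uniformly among the integers in $[a/2,a)$ and $[T,2T)$, respectively.

**Property 4.** For nodes $y,y'$ at positions $k<k'$, and for $\theta=\theta_1$ or $\theta_2$,
$$\Pr[y\in\pi]=O\Bigl(\frac1{d(y)}\Bigr), \tag{8}$$
$$\Pr[y,y'\in\pi]=O\Bigl(\frac{\lambda}{(k'-k)\,d(y)\,d(y')}\Bigr), \tag{9}$$
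$$\Pr[y,y'\in\pi,\ k\le\theta<k']=O\Bigl(\frac1{d(y)\,d(y')}\Bigr). \tag{10}$$

*Proof.* Visiting a node confines a linear form in the $\xi_i$ to a unit interval. For $0<k<\lambda$, the coefficient of $\xi_1$ is $\beta_\lambda(k)\ge d(y)/4$, which gives (8). At the two end positions $d=1$. There (8) is trivial, and (9) and (10) follow from (8) for the other node. So let both positions be interior.

Condition on one of the $\xi_i$. The probability of visiting both nodes is at most $81/|\Delta|$, where $\Delta$ is the determinant of the two forms in the remaining variables.

For $\xi_1,\xi_2$ we have $|\Delta|=\beta_\lambda(k)\beta_\lambda(k')(k'-k)/\lambda$. This gives (9). It also gives (10) for $\theta_1$, since $\Pr[k\le\theta_1<k']=O((k'-k)/a)$.

For $\theta_2$ we may assume $k<2T$, and we use $\xi_1,\xi_3$. If $k'\ge4T$, then $|\Delta|=\beta_{4T}(k)\beta_\lambda(k')\ge d(y)d(y')/16$. Otherwise,
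$$|\Delta|=kk'(k'-k)\Bigl(\frac1{4T}-\frac1\lambda\Bigr)\ge\frac{kk'(k'-k)}{8T},$$
while $\Pr[k\le\theta_2<k']\le(k'-k)/T$. Both cases give (10). ∎

From now on, $\lesssim$ and $\gtrsim$ hide fixed powers of $\log n$, and $N$ is large. By the Chernoff bound and a union bound, a random pattern $\mathsf P$ of size $m$ satisfies, with probability tending to 1,
$$|\mathsf P\cap(R\times R')|\lesssim 1+\frac m{n^2}|R||R'|\quad\text{for all mesh rectangles }R,R'. \tag{11}$$

Both proofs use the same counting principle. We choose a set $\mathcal T$ of endpoint configurations and draw random paths for each. From the parse tree of the resulting monomial we select a tuple of nodes, called the *witness*. We do this so that each gate accounts for $O(1)$ possible witnesses.

The *load* of a tuple is the sum, over $\mathcal T$, of the probability that it is the witness. The loads add up to $|\mathcal T|$. If every load is $\lesssim1/q$, the program therefore has $\gtrsim q|\mathcal T|$ gates.

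When bounding a load, we may fix the values of $e$ and $f$ at the nodes of the tuple up to a factor two. This costs only a power of $\log n$.

## Appendix C. Proof of Theorem 7(a)

Let $a=N/4$, $T=1$ and $q=n/\sqrt m\in[1,4a]$. Let $\mathcal T$ consist of the $(s,t)\in\mathsf P$ with $s\in[0,a/2]^2$ and $t\in[3a/2,2a]^2$. These pairs are admissible, and $|\mathcal T|=\Omega(m)$ with probability tending to 1.

Each of the three tasks yields the up-right path sums for all pairs in $\mathcal T$. In each case we orient the edges and then apply Property 2.

- For entries of $G$, orient all edges up and right.
- For entries of $G^<$, orient all edges toward layer $2a$, and afterwards set $\Sigma=I$. The path sum is $\sum_iG_{si}G_{ti}$, since only nodes $i$ in that layer contribute.
- For the diagonal of $G^<$, orient all edges away from layer $2a$. Add the outputs and differentiate with respect to $\Sigma_{st}$, obtaining $\sum_iG_{is}G_{it}$. This turns $\ell$ gates into $O(\ell+n)$.

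**The witness.** On the random path, mark the edge that leaves the node whose position is in $[a/2,3a/2)$ and whose layer is a multiple of $a$. Descend the parse tree toward this edge, recording the segment that contains it.

These segments $[u,u']$ are nested. Initially $e(u)f(u')=1\le q$. At the marked edge the product exceeds $a^2/4>q$. There are thus consecutive segments $[u,u']\supseteq[v,v']$ with
$$e(u)f(u')\le q<e(v)f(v'). \tag{12}$$
The witness is $(u,u',v,v')$. By Property 3, it is determined by a gate, one of its arguments, and one of $O(1)$ marked layers.

**The load.** By (11) and the first inequality in (12), the nodes $u,u'$ are compatible with $\lesssim1$ elements of $\mathcal T$. For each of these we claim that
$$\Pr[v,v'\in\pi]=O(1/q). \tag{13}$$
If $d(v)\ge a/2$ or $d(v')\ge a/2$, this follows from (8). Otherwise, since the marked edge lies between them, $d(v)=e(v)$ and $d(v')=f(v')$. Their positions then differ by at least $\lambda/2$, and (13) follows from (9) and (12).

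Every load is $\lesssim1/q$, so the program has $\gtrsim qm=n\sqrt m$ gates. ∎

## Appendix D. Proof of Theorem 7(b)

Let $q=\lfloor N^{1/4}\rfloor$, $T=q^2$ and $a=q^3$, so that $n$ is of order $q^8$.

Orient all edges down and left, and delete those between the left and right halves of the mesh. Keep only the nonzeros $\Sigma_{st}$ and the outputs $G^<_{ij}$ with $s,i$ in the left half and $t,j$ in the right half. A monomial of $G^<_{ij}=\sum G_{is}\Sigma_{st}G_{jt}$ consists of a *jump* $\Sigma_{st}$ and two up-right paths, from $s$ to $i$ and from $t$ to $j$.

Read as $i\to s\to t\to j$, this is a path in an acyclic graph, in which the edges of the right half are reversed. Properties 2 and 3 therefore apply.

**The configurations.** Let $\mathcal T$ consist of the retained pairs $((s,t),(i,j))\in\mathsf P\times\mathsf Q$ for which $(s,i)$ and $(t,j)$ are admissible. With probability tending to 1, both patterns satisfy (11), and the following two facts hold.

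*Fact 1.* $|\mathcal T|=\Omega(a^4)$.

Indeed, $\Omega(n)$ retained elements of $\mathsf P$ have at least $a^4$ admissible positions $(i,j)$. By the Chernoff bound, each has $\Omega(a^4/n)$ partners in $\mathsf Q$, since $a^4/n$ is of order $N$.

*Fact 2.* If $|R||R'|\le16q^2$, then $\lesssim1$ elements of $\mathcal T$ have $(s,i)\in R\times R'$. The same holds for $(t,j)$.

To see this, fix $\mathsf P$. Let $\nu(j)$ count the $(s,t)\in\mathsf P$ with $s\in R$ and $(t,j)$ admissible. By (11),
$$\nu(j)\lesssim1+|R|a^2/n\lesssim1,\qquad \sum_j\nu(j)\lesssim|R|a^2 .$$
The number in question is at most the sum of $\nu(j)$ over the $(i,j)\in\mathsf Q$ with $i\in R'$. This is a sum of independent terms, each $\lesssim1$, with mean $\lesssim|R||R'|a^2/n\lesssim1$. The Chernoff bound and a union bound over the rectangles prove Fact 2.

**The moves.** For each element of $\mathcal T$, draw the two paths independently. Positions are measured from $s$ and from $t$.

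Ascend the parse tree from the jump, following the segment that contains it. Its two endpoints advance from $(s,t)$ to $(i,j)$. If both advance at one gate, let the left one go first. We obtain a sequence of *moves* $(y,y',w)$, in which one endpoint advances from $y$ to $y'$ while the other rests at $w$. This segment is the only one with an endpoint in each half, so by Property 3 a gate accounts for at most four moves.

We will select a witness of load $\lesssim1/q$. Define
$$\phi(x)=\frac1x+\frac x{q^2},\qquad \psi(x)=\frac1x+\frac x{q^8}.$$
By (11), either pattern has $\lesssim xx'\psi(xx')$ elements in a product of squares of sides $O(x)$ and $O(x')$. It has $\lesssim x\phi(x)$ elements in a product of squares of sides $O(x)$ and $O(a)$. Note that $\phi(x)=O(q)$ for $1\le x=O(a)$, and $\phi(x)=O(1)$ for $1\le x\le2T$.

Consider the first move $(y,y',w)$ that takes an endpoint beyond position $\theta_1$. Then $d(y)=e(y)$, $d(w)=e(w)$, and $d(y')$ is of the order of $f(y')$.

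For a fixed tuple, the nonzero is confined to squares of sides $e(y)$ and $e(w)$. The output is confined to squares of sides $f(y')$ and $O(a)$. By (8) and (10), the probability for each configuration is $O(1/(e(y)e(w)f(y')))$. The load is therefore
$$\lesssim\psi\bigl(e(y)e(w)\bigr)\,\phi\bigl(f(y')\bigr). \tag{14}$$

*Case 1: $e(y)e(w)\ge q^2$.* This move is the witness. Since $e(y)e(w)\le a^2=q^6$, the bound (14) is $O(q^{-2}\cdot q)$.

*Case 2: $e(y)e(w)<q^2$ and $f(y')\le q<e(y)f(y')$.* This move is again the witness. Now (14) is $O(1/(e(y)e(w)f(y')))=O(1/q)$.

*Case 3: $e(y)e(w)<q^2$ and $e(y)f(y')\le q$.* Mark an edge of the path through $y,y'$ as in Appendix C. It lies between $y$ and $y'$.

At the gate of this move, the two edges that meet at $y$ belong to different arguments. The edge after $y'$, if there is one, belongs to neither. The segment containing the marked edge in the relevant argument is thus contained in $[y,y']$.

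Start with $[y,y']$ and descend toward the marked edge, as in Appendix C. We find a witness $(u,u',v,v')$ satisfying (12). A gate accounts for $O(1)$ such witnesses, because its segment endpoints in either half span at most $4a$ layers. Fact 2 leaves $\lesssim1$ configurations for given $u,u'$, and (13) gives load $\lesssim1/q$.

If none of these cases occurs, then $e(w)<T$ and $f(y')>q$. Call the endpoint that has just moved the *leader*, and the other the *follower*. The witness is the first later move in which either the leader reaches a node with $f\le q$, or the follower goes beyond position $\theta_2$. Such a move exists, since both endpoints reach the ends of their paths. Denote it again by $(y,y',w)$. From here on, $d$ is of the order of $f$ at the leader.

*Case 4: the leader moves.* Then $f(y')\le q<f(y)$ and $e(w)\le2T$. The output is confined to squares of sides $q$ and $O(a)$, which leaves $\lesssim1$ choices. The nonzero has $\lesssim e(w)\phi(e(w))$ choices. By (8), the paths visit $y$ and $w$ with probability $O(1/(q\,e(w)))$. The load is
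$$\lesssim\phi(e(w))/q=O(1/q).$$

*Case 5: the follower moves.* Then $e(y)\le2T$, $e(y')>T$ and $f(w)>q$. The nonzero has $\lesssim e(y)\phi(e(y))$ choices. By (8) and (10), the probability for each configuration is $O(1/(e(y)d(y')f(w)))$.

If $d(y')=e(y')$, confine the output to squares of sides $f(w)$ and $O(a)$. The load is
$$\lesssim\phi(e(y))\,\phi(f(w))/T=O(1/q).$$
If $d(y')=f(y')$, confine it to squares of sides $f(y')$ and $f(w)$. Since $q<f(y')f(w)=O(q^6)$, the load is
$$\lesssim\phi(e(y))\,\psi\bigl(f(y')f(w)\bigr)=O(1/q).$$

In all cases the load is $\lesssim1/q$. By Fact 1, the program has $\gtrsim qa^4=q^{13}$ gates, and $q^{13}$ is of order $N^{13/4}$. ∎
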